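# The Limits of Indexability for UAV Routing with Partial Observations and More than Two States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le Ny, Dahleh and Feron showed that a two-state Markov chain, observed only when a vehicle visits it, always has a Whittle index, and they asked for the indices of larger chains. We prove a converse to their theorem. An irreducible reversible chain with positive eigenvalues is indexable for all rewards and all discount factors only if it has at most two states. We then determine when a typical large chain is indexable. For a uniformly random transition matrix, and deterministic rewards in $[0,1]$ with variance bounded away from zero, the probability of indexability tends to one if the discount factor is below $2-\sqrt2$ and to zero if it is above. Both results require indexability at every prior, as the two-state theorem does, and for uniformly random matrices the failure is confined to the first period. For random birth-death chains with random rewards, it also occurs after an observation, once the discount factor exceeds $1/2$.

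## 1 Introduction

A fleet of unmanned aerial vehicles (UAVs) that monitors more sites than it has vehicles must decide repeatedly where to look. Whittle's approach to restless bandits [Whi88] assigns a priority to each site by a computation involving that site alone. The priority is the subsidy at which one becomes willing to leave the site unvisited. It is well defined if raising the subsidy never makes a visit attractive again, a property called indexability.

In this paper, each site is a Markov chain with $k$ states whose evolution is unaffected by the vehicles. A visit reveals the current state and earns a reward depending on it. Rewards are discounted by a factor $\alpha$. For $k=2$, Le Ny, Dahleh and Feron [LDF07], and independently Liu and Zhao [LZ10], proved indexability for all parameters and all priors and found the index in closed form. The extension to larger state spaces is proposed at the end of [LDF07]. We ask how far such an extension can go.

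The published results that we know for $k>2$ give conditions under which the index exists. Liu [Liu21] characterizes indexability through derivatives of the value function and verifies it for $\alpha\le1/2$. For larger $\alpha$, he works with a relaxed notion. Meshram, Krishna and Kaza [MKK26] give sufficient conditions for three states, and conditions for general bandits appear in [AM22]. Non-indexable bandits have been known since [Whi88], but in the classical examples the action changes the dynamics. Moreover, experiments on fully observed bandits with dense random matrices suggest that failures become very rare as the number of states grows [NM07, GGK23].

We find that failures are widespread under partial observations. Our first result concerns irreducible reversible chains with positive eigenvalues, a class whose two-state members are the irreducible chains with $P_{11}>P_{21}$. *Every* chain in this class with $k\ge3$ is non-indexable for suitable rewards, once $\alpha$ is close enough to one. Our second result concerns a uniformly random transition matrix, with bounded rewards fixed in advance and of non-vanishing variance. As $k\to\infty$, indexability has a sharp threshold at $\alpha=2-\sqrt2\approx0.586$, well below the value $0.95$ used in [LDF07]. For these random matrices we also show that the index exists with high probability at all beliefs arising after the first period. For random birth-death sites with $\alpha>1/2$, even this weaker property fails with high probability.

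Section 2 states the model, and section 3 gives a small counterexample. Section 4 relates indexability to the expected number of visits. We prove the converse to the two-state theorem in section 5 and treat random sites in section 6.

## 2 Problem Formulation

Whittle's relaxation separates the routing problem by site, so we consider one site. It has states $1,\dots,k$, a transition matrix $P$ with rows $P_x$, and a reward vector $r$. Beliefs are row vectors, functions of the state are column vectors, and scalars are identified with constant vectors. Let $0<\alpha<1$ and $H=1/(1-\alpha)$.

The passive action earns a subsidy $\lambda$ and changes the belief $p$ to $pP$. The active action reveals the state $x$, earns $r(x)$, and changes the belief to $P_x$. Bellman's equation is
$$J(p)=\max\Big\{\lambda+\alpha J(pP),\ pr+\alpha\sum_xp_xJ(P_x)\Big\}.$$

Put $V=J-\lambda H$ and $Q_\lambda(x)=r(x)-\lambda+\alpha V(P_x)$. Then $V(p)=\max\{\alpha V(pP),pQ_\lambda\}$, and iteration gives
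$$V(p)=\max_{0\le t\le\infty}\alpha^tpP^tQ_\lambda.$$
Here $t$ is the time of the next visit, and a term with $t=\infty$ is always read as zero. Hence
$$Q_\lambda=r-\lambda+TQ_\lambda,\qquad TQ(x):=\max_{1\le t\le\infty}\alpha^tP^tQ(x).\tag{1}$$
Since $T$ is an $\alpha$-contraction in the maximum norm, (1) determines $Q_\lambda$ as a Lipschitz function of $(r,\lambda)$.

The advantage of the active action over the passive one is
$$\Delta(p,\lambda)=pQ_\lambda-\max_{1\le t\le\infty}\alpha^tpP^tQ_\lambda.\tag{2}$$
It is positive for $\lambda<\min r$ and negative for $\lambda>\max r$.

**Definition 2.1.** The site is *indexable at $p$* if $\{\lambda:\Delta(p,\lambda)\le0\}$ is a half-line $[\lambda(p),\infty)$. It is *indexable* if this holds at every belief. A belief $p$ is a *reversal* if $\Delta(p,\lambda_1)<0<\Delta(p,\lambda_2)$ for some $\lambda_1<\lambda_2$.

This is the notion of indexability used in [LDF07, Liu21], and $\lambda(p)$ is Whittle's index. A reversal rules out indexability and survives small changes of $r$. Both notions are invariant under $r\mapsto ar+b$ with $a>0$, so rewards may always be rescaled to lie in $[0,1]$. In particular, [LDF07, Theorem 5.5] says that every site with $k=2$ is indexable.

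## 3 Non-Existence of the Index

Take $\alpha=0.95$ and four states with rewards $r=(0,0,2,900)$. States 2, 3 and 4 are absorbing. State 1 moves to state 2 with probability $0.95$ and to state 3 otherwise. Let $p=(0.999,0,0,0.001)$. Since $P^t=P$ for $t\ge1$, equation (1) can be solved by inspection.

| $\lambda$ | $Q_\lambda$ | $pQ_\lambda$ | $\alpha pPQ_\lambda$ |
|---|---|---|---|
| $1$ | $(-0.9525,\,-1,\,20,\,17980)$ | $17.0284525$ | $17.1284525$ |
| $15$ | $(-15,\,-15,\,-13,\,17700)$ | $2.715$ | $2.674155$ |

The vehicle should stay away when offered a subsidy of 1, but should visit when offered 15. At the low subsidy, it will visit in the second period in any case, to look for state 3. An earlier observation is then useless. At the high subsidy only state 4 matters, and it is better to look for it immediately.

## 4 Restless Bandits and Visit Counts

We now express indexability in terms of the discounted number of visits. The idea is that of the marginal work measures of [NM01], and it also underlies the criterion of [Liu21].

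A *schedule* is a vector $\tau\in\{1,2,\dots,\infty\}^k$. It prescribes returning $\tau_x$ periods after state $x$ is observed. Let $K_\tau$ be the matrix whose row $x$ is row $x$ of $\alpha^{\tau_x}P^{\tau_x}$. We call $\tau$ *optimal at $\lambda$* if $K_\tau Q_\lambda=TQ_\lambda$. Its visit counts $n_\tau=(I-K_\tau)^{-1}1$ satisfy
$$n_\tau(x)=1+\alpha^{\tau_x}P^{\tau_x}n_\tau(x),\qquad 1\le n_\tau\le H.\tag{3}$$

**Lemma 4.1.**

1. *If $\tau^1$ and $\tau^2$ are optimal at $\lambda_1$ and $\lambda_2>\lambda_1$ respectively, then*
$$n_{\tau^2}\le\frac{Q_{\lambda_1}-Q_{\lambda_2}}{\lambda_2-\lambda_1}\le n_{\tau^1}.\tag{4}$$
2. *Suppose $pn_\tau\ge\alpha^tpP^tn_\tau$ for all $t\ge1$ and all schedules $\tau$ optimal at some subsidy. Then the site is indexable at $p$. In particular, it is indexable if $n_\tau\ge\alpha Pn_\tau$ for all such $\tau$.*

*Proof.* By (1), $Q_\lambda\ge(I-K_\tau)^{-1}r-\lambda n_\tau$, with equality when $\tau$ is optimal at $\lambda$. This gives (4). It also shows that each coordinate of $Q_\lambda$ is convex in $\lambda$, and that wherever the derivative exists it equals $-n_\tau$ for an optimal $\tau$. Under the assumption in 2, each function $pQ_\lambda-\alpha^tpP^tQ_\lambda$ is therefore nonincreasing in $\lambda$. So is their minimum $\Delta(p,\lambda)$. □

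If $\alpha\le1/2$, then $\alpha Pn_\tau\le\alpha H\le1\le n_\tau$, and we recover Liu's theorem.

To construct reversals, we choose $Q$ first and deduce the rewards from (1). For a vector $Q$, let $\mathcal O(x)$ be the set of times attaining the maximum in $TQ(x)$.

**Lemma 4.2.** *For every $Q$ there is a vector $n$, with $1\le n\le H$ and*
$$n(x)=1+\max_{t\in\mathcal O(x)}\alpha^tP^tn(x),\tag{5}$$
*that has the following property. If a belief $p$ satisfies*
$$pP^tQ=0\ \text{ for all }t\ge0,\qquad pn<\alpha pPn,$$
*then $p$ is a reversal for some reward vector.*

*Proof.* Let $r=Q-TQ$, so that $Q_0=Q$. Let $-n$ be the left derivative of $Q_\lambda$ at $0$. Take $\delta_j\downarrow0$ and schedules optimal at $-\delta_j$. Passing to a subsequence, these converge to some $\tau$ in the compact space $\{1,\dots,\infty\}^k$. Since $K_\tau$ is continuous in $\tau$, the limit is optimal at $0$, and (4) gives $n=n_\tau$. This proves the bounds on $n$ and the inequality $\le$ in (5).

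For any $t\in\mathcal O(x)$ and $\delta\ge0$ we have
$$Q_{-\delta}(x)\ge r(x)+\delta+\alpha^tP^tQ_{-\delta}(x),$$
with equality at $\delta=0$. Differentiating at $0$ gives the inequality $\ge$.

For $p$ as in the statement,
$$\Delta(p,-\delta)\le pQ_{-\delta}-\alpha pPQ_{-\delta}=\delta(pn-\alpha pPn)+o(\delta).$$
Fix $\delta>0$ for which this is negative. Now replace $r$ by $(Q+\epsilon)-T(Q+\epsilon)$. For small $\epsilon>0$ we still have $\Delta(p,-\delta)<0$, by continuity. The new solution of (1) at $\lambda=0$ is $Q+\epsilon$, so $\Delta(p,0)=(1-\alpha)\epsilon>0$. □

## 5 Indexability for a Given Transition Matrix

### 5.1 Preliminaries

Let $P$ be irreducible, with stationary distribution $\pi$. Fix a neighborhood $\mathcal N$ of $\pi$ in the set of beliefs. In each of the two cases below, we derive a contradiction from the following assumption.

**(A)** There is a sequence $\alpha_j\to1$ along which no reward vector has a reversal in $\mathcal N$.

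**Lemma 5.1.** *Assume (A). Let $U$ be spanned by real eigenvectors of $P$ with eigenvalues in $(0,1)$, and let $Q\in U$. There are $m\in U+\mathbb R1$ and $\nu\ge0$, with $\max m=1$, such that the following implications hold. Each hypothesis on $\mathcal O(x)$ is required for all $\alpha\ge1/2$.*

1. *If $\mathcal O(x)=\{\infty\}$, then $m(x)=\nu$.*
2. *If $1\in\mathcal O(x)$, then $(I-P)m(x)\ge\nu$, with equality if $\mathcal O(x)=\{1\}$.*
3. *If $\mathcal O(x)$ stays in a fixed finite set of integers, then $m(x)\ge2\nu$.*

*Proof.* Let $n_j$ be given by lemma 4.2 at $\alpha_j$. Along a subsequence, $n_j/\max n_j\to m$ and $1/\max n_j\to\nu$. Divide (5) by $\max n_j$ and take limits, using $n_j\ge1$ for the third assertion. This gives 1–3.

Let $d$ be a small row vector annihilating $U+\mathbb R1$. Since $\pi$ is positive, $p=\pi+d$ is a belief in $\mathcal N$. Since $\pi$ annihilates $U$, we have $pP^tQ=0$ for all $t$. By (A) and lemma 4.2, $p(I-\alpha_jP)n_j\ge0$, and so in the limit $d(I-P)m\ge0$.

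The same holds for $-d$, so $(I-P)m\in U+\mathbb R1$. This vector has mean zero under $\pi$, and therefore lies in $U$. Finally, $I-P$ maps $U$ onto itself and its kernel is $\mathbb R1$. Hence $m\in U+\mathbb R1$. □

### 5.2 Case of an Eigenvector with Three or More Values

Suppose $P\phi=\mu\phi$ with $0<\mu<1$, where the real vector $\phi$ takes at least three values. It takes both signs, because $\pi\phi=0$. Let $Q=\phi$ and $U=\mathbb R\phi$. Then $\mathcal O(x)$ is $\{1\}$ where $\phi>0$, is $\{\infty\}$ where $\phi<0$, and contains every time where $\phi=0$.

Write $m=a+b\phi$. Lemma 5.1 gives
$$\begin{aligned}
b(1-\mu)\phi(x)&=\nu&&\text{if }\phi(x)>0,\\
0&\ge\nu&&\text{if }\phi(x)=0,\\
a+b\phi(x)&=\nu&&\text{if }\phi(x)<0.
\end{aligned}$$
If $\nu=0$, then $b=a=0$, contradicting $\max m=1$. So $\nu>0$ and $b>0$. The three relations now say that $\phi$ has one positive value, no zero, and one negative value. This is a contradiction.

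### 5.3 Case of a Reversible Chain with Two Eigenvalues in $(0,1)$

Suppose $P$ is reversible and has eigenvalues $0<\mu\le\mu'<1$, counted with multiplicity. Choose corresponding eigenvectors $\phi,\psi$ that are orthogonal in $L^2(\pi)$.

By paragraph 5.2, we may assume that each takes just one positive and one negative value. Orthogonality then says that the events $\{\phi>0\}$ and $\{\psi>0\}$ are independent under $\pi$. All four sign patterns of $(\phi,\psi)$ therefore occur. If $\mu=\mu'$, the eigenvector $\phi+\psi$ takes at least three values and paragraph 5.2 applies. So assume $\mu<\mu'$.

Let $U$ be the span of $\phi$ and $\psi$, and take $Q=\phi+\epsilon\psi$ with
$$0<2\epsilon\|\psi\|_\infty<\mu(1-\mu)\max\phi.$$
From $P^tQ=\mu^t\phi+\epsilon(\mu')^t\psi$ we obtain the optimal times.

- If $\phi(x)>0$, then $PQ(x)>|P^tQ(x)|$ for all $t\ge2$. Hence $\mathcal O(x)=\{1\}$.
- If $\phi(x)<0$ and $\psi(x)<0$, then $\mathcal O(x)=\{\infty\}$.
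- If $\phi(x)<0<\psi(x)$, then $P^tQ(x)$ is eventually positive and tends to zero. For $\alpha\ge1/2$, the maximum $TQ(x)$ is bounded below by a positive constant. Hence $\mathcal O(x)$ stays in a fixed finite set of integers.

Write $m=a+b\phi+b'\psi$. Part 2 of lemma 5.1, at the patterns $(+,+)$ and $(+,-)$, gives
$$b'=0,\qquad b(1-\mu)\max\phi=\nu.$$
Thus $m$ has the same value at $(-,+)$ and $(-,-)$. Parts 1 and 3 give $2\nu\le\nu$, so $\nu=b=0$. Part 1 then gives $m=0$, a contradiction.

### 5.4 A Converse to the Two-State Theorem

Assumption (A) fails in both cases, which proves the following.

**Theorem 5.2.** *Let $P$ be irreducible, and suppose that one of the following holds.*

1. *Some eigenvalue in $(0,1)$ has a real eigenvector taking at least three values.*
2. *$P$ is reversible and has at least two eigenvalues in $(0,1)$, counted with multiplicity.*

*Then, for every neighborhood $\mathcal N$ of $\pi$ and all $\alpha$ sufficiently close to one, there is a nonempty open set of reward vectors for which the site has a reversal in $\mathcal N$.*

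**Corollary 5.3.** *An irreducible reversible chain with positive eigenvalues is indexable for all rewards and all discount factors if and only if $k\le2$.*

*Proof.* For $k\ge3$, condition 2 holds. The case $k=2$ is [LDF07, Theorem 5.5], and $k=1$ is trivial. □

The corollary covers every irreducible reversible continuous-time chain sampled at regular intervals. It also covers every irreducible reversible chain whose holding probabilities exceed $1/2$.

## 6 Indexability of Random Sites

In theorem 5.2 the rewards are adapted to the chain, and $\alpha$ may have to be very close to one. We now fix both in advance.

Fix $\alpha$ and $\sigma_0>0$. For each $k$, let $r\in[0,1]^k$ be a deterministic vector whose entries have mean $\bar r$ and standard deviation $\sigma\ge\sigma_0$. For example, a fixed fraction of the states may carry a unit reward. Let the rows of $P$ be independent and uniform on the simplex. Equivalently,
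$$P_{xy}=W_{xy}/D_x,\qquad D_x=\sum_yW_{xy},$$
where the $W_{xy}$ are independent exponential variables of mean one.

The threshold will arise as follows. At a particular subsidy, the optimal return times of the different states are distributed like the first success in a sequence of fair coin tosses. The mean discount between visits is then
$$\theta_*=\sum_{t\ge1}(\alpha/2)^t=\frac{\alpha}{2-\alpha}.$$
For a suitable prior, a visit now is almost never followed by another for a long time. Waiting one period instead leads to about $\alpha/(1-\theta_*)$ discounted visits. Waiting thus costs more visits than acting when $\alpha+\theta_*>1$, that is, when $\alpha>2-\sqrt2$.

### 6.1 Preliminaries

Let $\|u\|^2=k^{-1}\sum_xu(x)^2$, so that $\|u\|_\infty\le\sqrt k\,\|u\|$. Write $\bar u$ for the mean of the entries of $u$, and put $u^\circ=u-\bar u$. All $O(\cdot)$ and $o(\cdot)$ estimates hold in probability as $k\to\infty$. They are **uniform in the subsidy, the optimal schedule and the state**.

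Let $G_{xy}=(W_{xy}-1)/\sqrt k$. Latała [Lat05] proved that a matrix $X$ with independent centered entries satisfies, for an absolute constant $C$,
$$E\|X\|_{\rm op}\le C\Big[\max_x\Big(\sum_yEX_{xy}^2\Big)^{1/2}+\max_y\Big(\sum_xEX_{xy}^2\Big)^{1/2}+\Big(\sum_{x,y}EX_{xy}^4\Big)^{1/4}\Big].$$
Hence $\|G\|_{\rm op}=O(1)$.

Suppose the numbers $a_{xy}$ are uniformly bounded and, for each $x$, the vector $(a_{xy})_y$ is independent of row $x$ of $W$. Then
$$\max_x\Big|k^{-1}\sum_y(W_{xy}-1)a_{xy}\Big|=o(1).\tag{6}$$
Indeed, each average has fourth moment $O(k^{-2})$, and a union bound applies. In particular $k/D_x=1+o(1)$.

We have the identity
$$\sqrt k\,Pu^\circ=\operatorname{diag}(k/D_x)\,Gu^\circ.\tag{7}$$
It implies successively, uniformly in $u$,
$$\|Pu^\circ\|=O(k^{-1/2}\|u\|),\qquad \|Pu\|_\infty=O(\|u\|),\qquad |\pi u-\bar u|=O(k^{-1/2}\|u\|).\tag{8}$$
For the last bound, write $\pi u-\bar u=\pi P(Pu^\circ)$ and use the first two.

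Put $v=(r-\bar r)/\sigma$ and $z_t=G^tv$. Note that $\bar v=0$, $\|v\|=1$ and $\|v\|_\infty\le1/\sigma_0$. A *box* is a product of intervals, possibly unbounded.

**Lemma 6.1.** *Fix $L$. Let $z(x)=(z_1(x),\dots,z_L(x))$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^L$.*

1. *For $0\le t\le L$, we have $\|z_t\|=O(1)$, $\bar z_t=o(1)$ and $\|z_t\|_\infty=o(\sqrt k)$.*
2. *Let $S$ be a deterministic set containing at least a fixed positive fraction of the states. For a fixed box $B$, the fraction of $x\in S$ with $z(x)\in B$ is $\gamma(B)+o(1)$.*
3. *Uniformly over all states $x$ and all boxes $B$,*
$$\sum_yP_{xy}\mathbb 1\{z(y)\in B\}=\gamma(B)+o(1).$$

*Proof.* We use the standard counting of walks; a similar Gaussian limit for powers of a random matrix appears in [Tao13]. Fix distinct states $x,y$, which we call roots. Consider a mixed moment $E\prod_az_{t_a}(x_a)$ with $x_a\in\{x,y\}$ and $t_a\ge1$, and put $\ell=\sum_at_a$.

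This moment is $k^{-\ell/2}$ times a sum over families of directed walks, where walk $a$ starts at $x_a$ and has length $t_a$. The term of a family is the expected product of the variables $W-1$ along its edges, multiplied by the values of $v$ at its endpoints. The terms are bounded, and they vanish unless each directed edge used is used at least twice.

Each visited vertex other than a root is the head of some edge, so there are at most $\ell/2$ such vertices. Families with fewer contribute $o(1)$ in total. In the remaining families, each edge is used exactly twice, no edge enters a root, and exactly one edge enters each other visited vertex.

In such a family, a walk repeats no vertex and is determined by its endpoint. Its last edge belongs to a second walk, which contains it as an initial segment. If the second walk were longer, its last edge would belong to a third walk, and their common first edge would be used three times. The walks thus form identical pairs, and different pairs meet only at roots. Since $\|v\|=1$, each such pairing contributes $1+o(1)$.

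By Wick's formula, $(z(x),z(y))$ converges to $\gamma\otimes\gamma$ in moments, and hence in law, uniformly in $x\ne y$. This gives $E\bar z_t^{\,2}\to0$ and $E\sum_xz_t(x)^4=O(k)$, which prove 1. Chebyshev's inequality gives 2. It also gives $k^{-1}\sum_yf(z(y))=\int f\,d\gamma+o(1)$ for bounded continuous $f$.

For 3, let $G^{(x)}$ be $G$ with row $x$ set to zero, and let $z^{(x)}_t=(G^{(x)})^tv$. With $e_x$ the unit vector at $x$,
$$z_t-z_t^{(x)}=G^{(x)}\big(z_{t-1}-z_{t-1}^{(x)}\big)+z_t(x)e_x.$$
By part 1 and induction, $\max_x\|z_t-z^{(x)}_t\|=o(1)$. For bounded Lipschitz $f$, we apply (8), then (6), and obtain
$$\begin{aligned}
\sum_yP_{xy}f(z(y))&=\sum_yP_{xy}f(z^{(x)}(y))+o(1)\\
&=k^{-1}\sum_yf(z^{(x)}(y))+o(1)=\int f\,d\gamma+o(1).
\end{aligned}$$
Approximating an indicator from above and below proves 3 for each fixed box. For any $\epsilon>0$, every box lies between two boxes from a fixed finite grid whose Gaussian measures differ by at most $\epsilon$. This gives uniformity in $B$. □

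Next we show that the vectors $z_t$ describe the solution of (1) at all subsidies simultaneously. Write $Q=Q_\lambda$, $c=\pi Q$ and $c^+=\max(c,0)$. Define $Z_t$ by
$$P^tQ=c+\sigma k^{-t/2}Z_t.$$

**Lemma 6.2.** *For each fixed $t\ge0$, we have $\|Z_t-z_t\|=o(1)$. Consequently $\|Z_t\|_\infty=o(\sqrt k)$, and*
$$\sup_{t<t'<\infty}\|P^{t'}Q-c\|_\infty=o(k^{-t/2}).\tag{9}$$

*Proof.* Let $\Pi u=u-\pi u$. This operator commutes with $P$, and (8) gives
$$\|\Pi u\|=O(\|u\|),\qquad \|P\Pi u\|=\|\Pi P(\Pi u)^\circ\|=O(k^{-1/2}\|\Pi u\|).$$
The operator $T$ maps the constant $c$ to $\alpha c^+$. Bounding a maximum by a sum, we get
$$\|TQ-\alpha c^+\|\le\sum_{t\ge1}\|P^t\Pi Q\|=O(k^{-1/2}\|\Pi Q\|).$$
Applying $\Pi$ to (1) gives $\|\Pi Q-\Pi r\|=O(k^{-1/2}\|\Pi Q\|)$. Hence $\|\Pi Q\|=O(1)$ and $\|\Pi Q-\Pi r\|=o(1)$. Since $\pi r-\bar r=o(1)$, this proves the case $t=0$.

For the induction step, $Z_{t+1}=\Pi(\sqrt k\,PZ_t^\circ)$. By (7) and part 1 of lemma 6.1, $\sqrt k\,PZ_t^\circ$ is within $o(1)$ of $z_{t+1}$ in norm. By (8) and $\bar z_{t+1}=o(1)$, applying $\Pi$ changes it by $o(1)$.

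The bound on $\|Z_t\|_\infty$ follows from the one on $\|z_t\|_\infty$. Finally, $\|P^{t'}Q-c\|_\infty$ is nonincreasing in $t'$, and at $t'=t+1$ it equals $\sigma k^{-(t+1)/2}\|Z_{t+1}\|_\infty$. □

Define $\xi_t=k^{t/2}(\alpha c^+-c)/\sigma$. By (9), for fixed $t\ge1$,
$$P^tQ(y)-\max_{t<t'\le\infty}\alpha^{t'-t}P^{t'}Q(y)=\sigma k^{-t/2}\big(Z_t(y)-\xi_t+o(1)\big).\tag{10}$$
An optimal schedule has $\tau_y\ne t$ if this quantity is negative, and $\tau_y\le t$ if it is positive.

Let $g_1,g_2,\dots$ be auxiliary independent standard normal variables, and let $\Gamma$ be the first $t$ with $g_t>\xi_t$. Define
$$\theta_\lambda=E_g\,\alpha^\Gamma\le\alpha,$$
where the expectation is over the $g_t$ only.

**Lemma 6.3.** *If $\tau$ is optimal at $\lambda$, then $Pn_\tau(x)=1/(1-\theta_\lambda)+o(1)$.*

*Proof.* Fix $L$ and $\eta>0$. Call $y$ exceptional if, for some $1\le t\le L$,
$$|Z_t(y)-z_t(y)|\ge\eta\quad\text{or}\quad|z_t(y)-\xi_t|\le2\eta.$$
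By (8) and lemma 6.2, each row of $P$ gives weight $o(1)$ to states of the first kind. By part 3 of lemma 6.1, it gives weight at most $2L\eta+o(1)$ to states of the second kind.

For all other $y$, (10) shows that $\tau_y$ is the first $t\le L$ with $z_t(y)>\xi_t$, and that $\tau_y>L$ if there is none. Each of these outcomes corresponds to a box for $z(y)$. Part 3 of lemma 6.1 is uniform over boxes, so it applies even though the $\xi_t$ depend on $P$ and $\lambda$. Thus
$$\Big|\sum_yP_{xy}\alpha^{\tau_y}-\theta_\lambda\Big|\le\alpha^L+2L\eta+o(1).$$
Since $L$ and $\eta$ are arbitrary, the left side is $o(1)$.

Let $h^+$ and $h^-$ be the largest and smallest entries of $Pn_\tau$. By (3),
$$1+\alpha^{\tau_y}h^-\le n_\tau(y)\le1+\alpha^{\tau_y}h^+.$$
Applying $P$ gives $h^+\le1+\theta_\lambda h^++o(1)$ and $h^-\ge1+\theta_\lambda h^--o(1)$, which proves the lemma. □

### 6.2 Case $\alpha<2-\sqrt2$

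We show that, with probability tending to one, $n_\tau\ge\alpha Pn_\tau$ for all subsidies and all optimal schedules. By section 4 we may assume $\alpha>1/2$. Choose $L\ge2$ with $\alpha+\theta_*+2^{1-L}<1$.

Let $d=\max_x\tau_x$, which may be infinite. If $d=1$, then $n_\tau=H$ and there is nothing to prove. In general, taking minima in (3) gives $n_\tau\ge1/(1-\alpha^d)$. By lemma 6.3, it suffices to show that for $d\ge2$ the quantity
$$\theta_\lambda+\alpha-\alpha^{d+1}\tag{11}$$
stays below one by a fixed margin.

Put $j=\min(d-1,L)$, and choose $y$ with $\tau_y=d$. For $1\le t<j$ we have $\tau_y>t+1$, so (10) at time $t+1$ is not positive. Hence
$$\xi_{t+1}\ge Z_{t+1}(y)-o(1)\ge-o(\sqrt k),\qquad\text{and so}\qquad \xi_t=\xi_{t+1}/\sqrt k\ge-o(1).$$
Each of the first $j-1$ trials defining $\Gamma$ therefore succeeds with probability at most $1/2+o(1)$. Comparing with fair trials followed by a certain success at time $j$, we get
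$$\theta_\lambda\le\theta_*+(\alpha/2)^{j-1}(\alpha-\theta_*)+o(1).\tag{12}$$

There are three subcases.

1. If $d=2$, we use $\theta_\lambda\le\alpha$. Then (11) is at most $2\alpha-\alpha^3=1-(1-\alpha)(1-\alpha-\alpha^2)<1$.
2. If $3\le d\le L$, then $j=d-1\ge2$. Since $\alpha>1/2$,
$$(\alpha/2)^{j-1}(\alpha-\theta_*)=\alpha^j\,2^{1-j}\,\frac{1-\alpha}{2-\alpha}\le\frac{\alpha^j}{6}\le\alpha^{j+2}=\alpha^{d+1}.$$
By (12), the quantity (11) is at most $\alpha+\theta_*+o(1)$.
3. If $d>L$, then $j=L$, and (11) is at most $\alpha+\theta_*+2^{1-L}+o(1)$.

Each bound leaves a fixed margin, so lemma 4.1 gives indexability.

### 6.3 Case $\alpha>2-\sqrt2$

Now $\alpha/(1-\theta_*)>1$. Put $\kappa=\sigma_0/4$. Choose $L$ large and then $\eta\in(0,1/8)$ small, so that
$$\rho:=\frac{\alpha}{1-\theta_*+2^{-L}}-1-\alpha^LH-8\eta H>0$$
and
$$(1-8\eta)(\kappa-\eta)>8\eta(1+1/\sigma_0).\tag{13}$$

*The subsidies.* By (4), there is a unique $\lambda_1$ with $\pi Q_{\lambda_1}=0$. Put $\delta=k^{-L}$ and $\lambda_2=\lambda_1+\delta$. Let $\tau^1,\tau^2$ be optimal at these subsidies. All the $\xi_t$ vanish at $\lambda_1$. At $\lambda_2$ we have $|c|\le H\delta$, so $\xi_t=o(1)$ for $t\le L$. Hence $\theta_{\lambda_2}\ge\theta_*-2^{-L}-o(1)$, and lemma 6.3 gives
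$$Pn_{\tau^2}\ge\frac1{1-\theta_*+2^{-L}}-o(1).\tag{14}$$

*The states.* Since $\|v\|=1$ and $\|v\|_\infty\le1/\sigma_0$, the mean of $|v|$ is at least $\sigma_0$. Since $\bar v=0$, its positive and negative parts each have mean at least $\sigma_0/2$. Therefore each of the sets $\{v>\kappa\}$ and $\{v<-\kappa\}$ has at least $\sigma_0^2k/4$ elements.

By part 2 of lemma 6.1, a positive fraction of each set has $z\in(-3\eta,-2\eta)^L$, and a positive fraction of all states has $z_1>2$. By lemma 6.2, only $o(k)$ states have $|Z_t-z_t|\ge\eta$ for some $0\le t\le L$. From now on, $Z_t$ is evaluated at $\lambda_1$. With probability tending to one, there are thus states $y_+,y_-,y_0$ with
$$\pm Z_0(y_\pm)>\kappa-\eta,\qquad -4\eta<Z_t(y_\pm)<-\eta\quad(1\le t\le L),$$
$$Z_1(y_0)>1,\qquad |Z_0(y_0)|\le1+1/\sigma_0.$$
By (10), $\tau^1_{y_\pm}>L$, so $n_{\tau^1}(y_\pm)\le1+\alpha^LH$.

*The belief.* For $w\in[0,1]$, let $p$ put masses $8\eta$, $(1-8\eta)w$ and $(1-8\eta)(1-w)$ on $y_0$, $y_+$ and $y_-$. Then
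$$pZ_1\ge4\eta,\qquad pn_{\tau^1}\le1+\alpha^LH+8\eta H.\tag{15}$$
Recall that $\|Q_{\lambda_1}-Q_{\lambda_2}\|_\infty\le H\delta=o(k^{-1/2})$. At both subsidies, (15) and (9) therefore give
$$pPQ\ge(4\sigma\eta-o(1))k^{-1/2},\qquad\sup_{t\ge2}|pP^tQ|=o(k^{-1/2}).$$
So in both cases the maximum in (2) is attained at $t=1$. By (4), (14) and (15), uniformly in $w$,
$$\Delta(p,\lambda_2)-\Delta(p,\lambda_1)\ge\delta\,(\alpha pPn_{\tau^2}-pn_{\tau^1})\ge\delta(\rho-o(1)).$$

Finally, $\Delta(p,\lambda_1)=\sigma pZ_0+o(1)$. By (13), this is negative at $w=0$ and positive at $w=1$, in both cases by a fixed margin. By continuity we can choose $w$ with $\Delta(p,\lambda_1)=-\delta\rho/2$. Then $\Delta(p,\lambda_2)>0$, and $p$ is a reversal.

### 6.4 The Indexability Threshold

**Theorem 6.4.** *Fix $\alpha\in(0,1)$ and $\sigma_0>0$. For each $k$, let $r\in[0,1]^k$ be deterministic, with entries of standard deviation at least $\sigma_0$. Let $P$ be uniformly distributed on the $k\times k$ stochastic matrices. Each of the following holds with probability tending to one as $k\to\infty$.*

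1. *If $\alpha<2-\sqrt2$, the site is indexable.*
2. *If $\alpha>2-\sqrt2$, the site is not indexable, and it has a reversal supported on three states.*
3. *Whatever the fixed value of $\alpha$, the site is indexable at every belief of the form $pP$.*

*Proof.* Paragraphs 6.2 and 6.3 prove 1 and 2. For 3, lemma 6.3 gives, for all $p$, all $t\ge1$ and all optimal $\tau$,
$$pPn_\tau-\alpha^tpP^{t+1}n_\tau\ge\min Pn_\tau-\alpha\max Pn_\tau\ge1-\alpha-o(1).$$
Lemma 4.1 then applies at $pP$. □

### 6.5 Case of Birth-Death Chains

Every belief after the first period has the form $pP$. Part 3 of theorem 6.4 might therefore suggest that only priors cause difficulty for typical sites. This is false for chains that move locally.

**Proposition 6.5.** *Let each row $P_x$ be uniform on the probability vectors supported on $\{x-1,x,x+1\}\cap\{1,\dots,k\}$, and let each reward be uniform on $[0,1]$, all independently. For fixed $\alpha>1/2$, the probability that some row of $P$ is a reversal tends to one exponentially fast in $k$.*

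*Proof.* For $0<s<1$, consider first
$$\hat P=\begin{pmatrix}s&1-s&0&0\\ s&0&1-s&0\\ 0&0&s&1-s\\ 0&0&0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1-s\\0\\-s\\0\end{pmatrix},\qquad p=\hat P_2.$$
We have $\hat PQ=sQ$ and $pQ=0$. Since $\mathcal O(3)=\{\infty\}$ and $1\in\mathcal O(4)$, equation (5) gives $n(3)=1$ and $n(4)=H$. As $\alpha H>1$, for small $s$ we get
$$pn\le1+sH<\alpha(1-s)^2H\le\alpha p\hat Pn.$$
By lemma 4.2 and rescaling, $\hat P_2$ is a reversal for some $\hat r\in(0,1)^4$. The two subsidies involved lie in $[0,1]$.

Suppose four consecutive states of the random site have rewards within $\epsilon$ of $\hat r$, and rows within $\epsilon$ in total variation of those of $\hat P$, extended by zeros. Start the two chains from the respective second rows. They can be coupled to agree through time $t$ with probability at least $1-(t+1)\epsilon$. For subsidies in $[0,1]$, the value of any policy therefore differs between the two sites by at most $C_\alpha\epsilon$, where $C_\alpha$ depends only on $\alpha$.

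The advantage $\Delta$ is a difference of two optimal values with prescribed first actions, so it changes by at most $2C_\alpha\epsilon$. The reversal thus persists for some $\epsilon>0$ independent of $k$. There are $\lfloor(k-2)/4\rfloor$ disjoint interior blocks of four states. Each satisfies the condition independently, with the same positive probability. □

## 7 Conclusion

Among irreducible reversible chains with positive eigenvalues, the theorem of [LDF07] holds for all rewards and discount factors for no chain with more than two states. For large uniformly random chains with bounded rewards of non-vanishing variance, it holds with high probability below the discount factor $2-\sqrt2$ and fails above it.

These results concern the existence of the index. The reversals in sections 5 and 6 may occupy short intervals of subsidies, and we have not bounded the loss of policies based on approximate indices. Theorem 6.4 also leaves open the critical value $\alpha=2-\sqrt2$ and the case of a single rewarded state, where the variance assumption fails.
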